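\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\ivec}{\mathbf{i}}
\newcommand{\bvec}{\mathbf{b}}
\newcommand{\cvec}{\mathbf{c}}

\title{Certifying Randomized Discretization\\ via a Single Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized discretization protects an image classifier by adding noise to
each pixel and rounding it to a randomly chosen palette. Zhang and Liang
certify this defense against every $\ell_\infty$-bounded attack through a
sequence of information-theoretic inequalities. In this paper, we give a
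simpler proof: write down the likelihood ratio of one run of the defense, and
apply Jensen's inequality once. Their KL divergence bound and their accuracy
certificate come from two choices of a test function. After correcting a sign
in the certificate, we prove it with the full stated error exponent
$2\delta^2$, which the original argument does not always reach. An example
shows that the constant $2$ cannot be raised to $2.02$.
\end{abstract}

\section{Introduction}

Image classifiers can be fooled by very small changes to their
input~\cite{szegedy}, and many proposed defenses fail once the attacker knows
how they work~\cite{athalye}. A certificate excludes all attacks of a given
size at once. Since the user of a certificate relies on its proof, that proof
should be easy to audit.

Zhang and Liang~\cite{zhang} certify a defense called \emph{randomized
discretization} (RandDisc), which can be placed in front of any classifier.
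Their main result has two parts. The first bounds the KL divergence between
the processed clean image and the processed adversarial image by an explicit
quantity $U$. The second concerns a classifier with $K$ labels and margin
$\mu>0$ on the clean image: if $\delta=\mu^2/2-U$ is positive, then a vote
among $m$ runs on the adversarial image fails with probability at most
$Ke^{-2m\delta^2}$. (The printed statement reverses the sign of $\delta$; see
Section~\ref{sec:certificate}.)

The original proof follows the divergence through the defense stage by stage.
It makes two uses each of the chain rule, of additivity and of data
processing. It then passes to total variation by Pinsker's inequality, and to
the vote by Hoeffding's inequality.

In this paper, we treat a whole run of the defense as one random object. The
sampling and selection steps cancel from its likelihood ratio, and the
logarithm of what remains has mean at most $U$. Jensen's inequality then
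compares the processed images $\xt$ and $\xt'$ on any test function $g$:
\[
  \E\, g(\xt)-U\le \log \E\, e^{g(\xt')}.
\]
Taking $g$ to be a log density ratio gives the KL bound. Taking it to be a
multiple of one vote gives the certificate, by Markov's inequality and a union
bound. We need none of the five tools listed above, and no total variation
distance.

Our proof also closes a gap. Pinsker's and Hoeffding's inequalities yield the
exponent $2\delta^2/(\mu+\sqrt{2U})^2$, which is smaller than the stated one
whenever $\mu+\sqrt{2U}>1$. We recover that weaker exponent in two lines. For
the stated exponent we add a calculus lemma, proved by convexity and a
numerical evaluation at one point. Some such precision is unavoidable, because
the constant $2$ is within one percent of the best possible.

\section{Background}

An image $x$ consists of pixels $x_1,\dots,x_n\in\R^q$. The adversary may
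replace it by any $x'$ with $\|x-x'\|_\infty\le\epsilon$. A \emph{base
classifier} is a measurable map $f$ from images to $K\ge2$ labels, and $y$
denotes the true label of $x$. We write $p_Z$ for the law of a random variable
$Z$, and $\KL(p\,\|\,p')=\int\log(dp/dp')\,dp$. Logarithms are natural.

\section{Stochastic transformations}

We recall the two defenses certified in~\cite{zhang}. Each turns $x$ into a
random image $\xt$ and outputs $f(\xt)$. All noise variables are independent,
and $\sigma,\tau>0$.

\paragraph{Gaussian randomization.}
Set $\xt_i=x_i+w_i$, where $w_i\sim\sN(0,\sigma^2I)$.

\paragraph{Randomized discretization.}
Draw $\ivec=(i_1,\dots,i_s)$ uniformly from $[n]^s$, and let $b_j$ be
$x_{i_j}$ plus $\sN(0,\tau^2I)$ noise. An arbitrary, possibly randomized,
selection algorithm reads $\bvec=(b_1,\dots,b_s)$ and returns centers
$\cvec=(c_1,\dots,c_k)$ with law $S(d\cvec\,|\,\bvec)$. The output pixel
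$\xt_i=r(x_i|\cvec)$ is the center nearest to $x_i+w_i$, with $w_i$ as above.

\section{Theoretical analysis}

Fix $x$ and $x'$ with $\|x-x'\|_\infty\le\epsilon$, and let $\xt$ and $\xt'$
be the images that the chosen defense produces from them.

\subsection{Upper bound on the KL divergence}

For Gaussian randomization, let $U=nq\epsilon^2/(2\sigma^2)$. For RandDisc,
let
\begin{equation}\label{eq:U}
  U=\frac{sq\epsilon^2}{2\tau^2}
  +\sum_{i=1}^n\ \sup_{\Delta\in[-\epsilon,\epsilon]^q}
  \E_{u\sim p_\cvec}\Big[\KL\big(p_{r(x_i|u)}\,\|\,p_{r(x_i+\Delta|u)}\big)\Big],
\end{equation}
where $p_\cvec$ is the law of the centers on the clean image. Neither quantity
depends on $x'$.

\begin{proposition}[{\cite[Section~4.1 and Proposition~1]{zhang}}]\label{prop:kl}
For either defense, $\KL(p_{\xt}\,\|\,p_{\xt'})\le U$.
\end{proposition}

We assume $U<\infty$, since otherwise there is nothing to prove, here or in
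Section~\ref{sec:certificate}.

\subsubsection{Proof of Proposition~\ref{prop:kl}}

\paragraph{Notations.}
Let $\varphi_\tau$ be the density of $\sN(0,\tau^2I)$, and let
$\pi(c\,|\,v,\cvec)$ be the probability that $r(v|\cvec)=c$. This is positive
for every pixel value $v$ and every center $c$, because Voronoi cells have
nonempty interior.

\paragraph{Proof.}
On input $x$, a run $(\ivec,\bvec,\cvec,\xt)$ of RandDisc has law
\[
  n^{-s}\ \prod_{j=1}^s\varphi_\tau(b_j-x_{i_j})\,d\bvec\ \
  S(d\cvec\,|\,\bvec)\ \prod_{i=1}^n\pi(\xt_i\,|\,x_i,\cvec).
\]
Its law on input $x'$ is therefore $e^{-L}$ times this one, where
\[
  L=\sum_{j=1}^s
  \frac{\|b_j-x'_{i_j}\|_2^2-\|b_j-x_{i_j}\|_2^2}{2\tau^2}
  +\sum_{i=1}^n\log\frac{\pi(\xt_i\,|\,x_i,\cvec)}{\pi(\xt_i\,|\,x'_i,\cvec)}.
\]
Take expectations on input $x$.\footnote{Each log-likelihood ratio $Z$ in this
proof satisfies $\E\,e^{-Z}=1$. Its negative part is thus integrable, so its
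mean exists and can be computed by conditioning.} Given $i_j$, the $j$-th term
of the first sum has mean
$\|x_{i_j}-x'_{i_j}\|_2^2/(2\tau^2)\le q\epsilon^2/(2\tau^2)$. The mean of the
$i$-th term of the second sum is, by definition, the expectation
in~\eqref{eq:U} at $\Delta=x'_i-x_i$. Hence $\E L\le U$. For Gaussian
randomization, a run is just $\xt$, and $L$ is the first sum alone with
$(n,\sigma,\xt_j,j)$ in place of $(s,\tau,b_j,i_j)$. Again $\E L\le U$.

Now let $g$ be any function for which $g(\xt)$ has an integrable negative
part. By Jensen's inequality,
\begin{equation}\label{eq:key}
  \E\,g(\xt)-U\ \le\ \E\big[g(\xt)-L\big]\ \le\ \log\E\,e^{g(\xt)-L}
  \ =\ \log\E\,e^{g(\xt')}.
\end{equation}
The laws $p_{\xt}$ and $p_{\xt'}$ have the same null sets, as $L$ is finite,
so we may take $g=\log(dp_{\xt}/dp_{\xt'})$. The left side of~\eqref{eq:key}
becomes $\KL(p_{\xt}\,\|\,p_{\xt'})-U$ and the right side becomes zero.\qed

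\subsection{Certified accuracy}\label{sec:certificate}

We next apply~\eqref{eq:key} to a single vote. Suppose that the clean
\emph{margin} $\mu$ and the slack $\delta$ are both positive:
\begin{equation}\label{eq:condition}
  \mu:=P(f(\xt)=y)-\max_{z\ne y}P(f(\xt)=z)>0,
  \qquad \delta:=\frac{\mu^2}{2}-U>0.
\end{equation}
Fix a label $z\ne y$ and let $V=\mathbf{1}\{f=y\}-\mathbf{1}\{f=z\}$. Then
$\E V(\xt)\ge\mu$. Write $\nu=\E V(\xt')$ for the lead of $y$ over $z$ under
attack. Since $|V|\le1$ and the exponential lies below its chords,
\begin{equation}\label{eq:chord}
  \E\,e^{tV(\xt')}\le\cosh t+\nu\sinh t\qquad(t\in\R).
\end{equation}
Thus~\eqref{eq:key} with $g=tV$ gives
\begin{equation}\label{eq:lead}
  t\mu-U\le\log(\cosh t+\nu\sinh t)\qquad(t\ge0).
\end{equation}
We bound the right side by a scalar inequality, proved in
Section~\ref{sec:lemma}.

\begin{lemma}\label{lem:scalar}
For $t,\nu\in[0,1]$, we have
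$\log(\cosh t+\nu\sinh t)\le t^2/2+\nu/2+\nu^3/8$.
\end{lemma}

Put $t=\mu$ in~\eqref{eq:lead}, so that the left side is $\mu^2/2+\delta$. If
$\nu\le0$, the right side would be at most $\log\cosh\mu\le\mu^2/2$. So
$\nu>0$, and the lemma gives $2\delta\le\nu+\nu^3/4$. Squaring,
\[
  4\delta^2\le\nu^2+\frac{\nu^4}{2}+\frac{\nu^6}{16}\le-\log(1-\nu^2).
\]
Let $V_1,\dots,V_m$ be independent copies of $V(\xt')$. The label $z$ ties or
beats $y$ exactly when their sum is at most zero. By Markov's inequality
and~\eqref{eq:chord},
\begin{equation}\label{eq:vote}
  P(V_1+\dots+V_m\le0)\le\inf_{t\ge0}\,(\cosh t-\nu\sinh t)^m=(1-\nu^2)^{m/2},
\end{equation}
which is at most $e^{-2m\delta^2}$. Summing over $z\neq y$ proves the
certificate.

\begin{proposition}[{\cite[Proposition~2]{zhang}, sign corrected}]\label{prop:vote}
Suppose that~\eqref{eq:condition} holds for Gaussian randomization or for
RandDisc. For every $x'$ with $\|x-x'\|_\infty\le\epsilon$, the label $y$ is
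the unique most frequent output of $m$ independent runs on $x'$ with
probability at least $1-(K-1)e^{-2m\delta^2}$.
\end{proposition}

\paragraph{The sign of $\delta$.}
The condition printed in~\cite{zhang} is $U-\mu^2/2>0$. This is a misprint:
the text leading up to it has the direction used here, and the printed version
is false. For example, take Gaussian randomization with $n=q=\sigma=1$,
$f=\mathrm{sign}$, $x=y=1$, $x'=-1$ and $\epsilon=2$. Then $U=2>\mu^2/2$, yet
the vote is wrong with probability tending to one. Our hypothesis $\mu>0$
expresses the standing assumption of~\cite{zhang} that the clean image is
classified correctly. It is needed because $\mu^2$ does not see the sign of
$\mu$.

\paragraph{The role of the lemma.}
Lemma~\ref{lem:scalar} is needed only for the constant $2$. The right side
of~\eqref{eq:lead} has second derivative at most $1$ in $t$, so it is at most
$t\nu+t^2/2$. Taking $t=\max(\mu-\nu,0)$ gives $\nu\ge\mu-\sqrt{2U}$, and
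then~\eqref{eq:vote} gives the exponent
\begin{equation}\label{eq:weak}
  \frac{(\mu-\sqrt{2U})^2}{2}=\frac{2\delta^2}{(\mu+\sqrt{2U})^2}.
\end{equation}
This is exactly what the original argument yields: Pinsker's inequality gives
the same bound on $\nu$, and Hoeffding's inequality for variables in $[-1,1]$
gives $e^{-m\nu^2/2}$.

\subsubsection{Proof of Lemma~\ref{lem:scalar}}\label{sec:lemma}

Let $A(t)=e^{-t^2/2}\cosh t$, $B(t)=e^{-t^2/2}\sinh t$,
$G(\nu)=e^{\nu/2+\nu^3/8}$ and $a=1-A$. The claim is $A+\nu B\le G$. By
continuity we may assume $\nu>0$, so it suffices to show that
\[
  F(t,\nu):=\frac{G(\nu)-1}{\nu}-B(t)+\frac{a(t)}{\nu}
\]
is positive on $[0,1]\times(0,1]$. We show that $F$ is convex and has a
positive tangent plane.

\paragraph{Convexity.}
The first term is a power series with nonnegative coefficients. For the other
two, use $A'=B-tA$, $B'=A-tB$ and $0\le B\le tA$ to get
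\[
  B''=t^2B-2tA\le0,\qquad a'''=(2-3t^2)B+t^3A\ge2(1-t^2)B\ge0.
\]
So $-B$ is convex. As $a,a',a''$ vanish at $0$, they are nonnegative. So is
$2aa''-(a')^2$, whose derivative is $2aa'''$. The Hessian of $a/\nu$ has
diagonal entries $a''/\nu$ and $2a/\nu^3$ and determinant
$(2aa''-(a')^2)/\nu^4$, and is therefore positive semidefinite.

\paragraph{A tangent plane.}
At $(t,\nu)=(21/25,\,4/11)$ we have $A+B=e^{0.4872}$, $A-B=e^{-1.1928}$ and
$G=e^{250/1331}$. To within $10^{-6}$, this gives $A=0.965561$, $B=0.662191$
and $G=1.206627$. Substituting into $F$ and into
\[
  \partial_tF=\frac{tA-B}{\nu}-(A-tB),\qquad
  \partial_\nu F=\Big(\frac{1}{2\nu}+\frac{3\nu}{8}\Big)G-\frac{G-A}{\nu^2},
\]
we find $(F,\partial_tF,\partial_\nu F)=(7.4,\,1.0,\,5.9)\times10^{-4}$, each
to within $0.2\times10^{-4}$. Both slopes are positive, so on the whole square
the tangent plane is at least
\[
  \Big(7-2\cdot\frac{21}{25}-7\cdot\frac{4}{11}\Big)\times10^{-4}>0.
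\]
A convex function lies above its tangent planes, so $F>0$.\qed

\section{An example}

In this section, we show that the exponent in Proposition~\ref{prop:vote} is
nearly optimal. The proofs above do not depend on it.

\paragraph{Setup.}
Run RandDisc with $n=q=\sigma=1$ and fixed centers $\pm1$. Let
$f=\mathrm{sign}$ and $y=1$. With $\Phi$ the standard normal distribution
function, choose $x$ and $x'=x-\epsilon$ so that $\Phi(x)=0.92$ and
$\Phi(x')=15/22$. Then $\mu=21/25$, $\nu=4/11$ and $\Phi(x+\epsilon)<0.992$.
The divergence $\KL(\mathrm{Ber}(0.92)\,\|\,\mathrm{Ber}(p))$ is convex in
$p$, equals $0.16519\ldots$ at $p=15/22$, and is below $0.12$ at $p=0.992$.
Hence the supremum in~\eqref{eq:U} is $0.16519\ldots$, and $\delta>0.1876$ for
large $\tau$.

\paragraph{Results.}
By Stirling's formula, the vote fails with probability $e^{-m(\rho+o(1))}$ as
$m\to\infty$, where
\[
  \rho=\tfrac12\log\tfrac{121}{105}<0.0710<2.02\,\delta^2.
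\]
So Proposition~\ref{prop:vote} is false with $2.02$ in place of $2$, whatever
constant multiplies the exponential. In the same example $2\delta^2>0.070$,
while the exponent~\eqref{eq:weak} of the original argument is below $0.036$.

\section{Discussion}

The defenses and both propositions are due to Zhang and Liang~\cite{zhang},
and the general techniques we use are classical. Inequality~\eqref{eq:key} is
the easy direction of the Donsker--Varadhan formula~\cite{donsker}, proved
directly on a run of the defense. Applying Jensen's inequality to the
likelihood ratio of an algorithm's whole history is standard in bandit lower
bounds; see Kaufmann et al.~\cite[Appendix~A]{kaufmann}. The chord
bound~\eqref{eq:chord} and the exponential Markov step~\eqref{eq:vote} come
from Chernoff~\cite{chernoff} and Hoeffding~\cite{hoeffding}. Our derivation
of $\nu\ge\mu-\sqrt{2U}$ follows a known proof of Pinsker's
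inequality~\cite[Theorem~4.19]{blm}. What we add is the reduction of the whole
analysis to one use of~\eqref{eq:key}, together with Lemma~\ref{lem:scalar}
and the example. We know of no earlier proof of the exponent $2\delta^2$ for
RandDisc.

Other certificates for randomized classifiers rest on differential
privacy~\cite{lecuyer}, R\'enyi divergence~\cite{li,pinot} or the
Neyman--Pearson lemma, which gives the sharp radius for Gaussian
noise~\cite{cohen}. Closest to our use of test functions is the work of
Dvijotham et al.~\cite{dvijotham}, who turn $f$-divergence bounds into
certificates by convex duality. Hayes~\cite{hayes} compares the certificates
given by several divergences, and Lyu et al.~\cite{lyu} treat multi-step
defenses through composition theorems for privacy. Several of these works
certify larger regions than~\eqref{eq:condition} does. We have kept the
certified region of~\cite{zhang} unchanged, and have taken the supremum
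in~\eqref{eq:U} as exact without addressing how to compute it.

\end{document}
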